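# Too Many Lions for a Fast Man

Claude

*Autonomous unpublished manuscript*

**Abstract.** A man who runs in the plane with speed $v>1$ can escape countably many unit-speed lions, but not a full circle of lions around him. We ask what happens in between: which packs of lions, of any cardinality, can he escape?

We answer this for every pack and all but at most one speed. Light a fire, spreading with unit speed, at each point where every neighbourhood contains uncountably many lions at the start. Let $V$ be the infimum of the speeds at which the man could stay ahead of the fire. He has a winning strategy against the lions if $v>V$ and none if $v<V$. In particular, $\aleph_1$ suitably placed lions leave him without a winning strategy at any speed, whether or not the continuum hypothesis holds.

The same criterion, with "continuum many" in place of "uncountably many", decides whether the pack has a locally finite winning strategy, again except at one speed. This gives a statement about lions that is equivalent to the continuum hypothesis. Finally, we show that the least size of a pack with a continuous winning strategy lies between the cardinals $\mathrm{cov}(\mathcal M)$ and $\mathrm{non}(\mathcal N)$.

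## 1 Introduction

In Rado's lion and man problem, made famous by Littlewood [12], one point pursues another that is equally fast. When several lions hunt in the whole plane, the outcome depends only on where they start. Rado and Rado [14] and Janković [11] showed that they succeed exactly when the man is in the interior of their convex hull.

Any advantage in speed changes this. Chernous'ko [6] proved that a faster man escapes any finite number of lions. Abrahamsen, Holm, Rotenberg, and Wulff-Nilsen [1, 2] proved that he escapes countably many, even if they are dense in the plane. Quantitative questions about a fast robber on a finite grid are studied in [3, 10].

The paper [1] ends by observing that countability cannot be dropped, since lions that fill a circle around the man will stop him. That example uses $\mathfrak c=2^{\aleph_0}$ lions in a very special position. Can the man escape a Cantor set of lions? Can he escape $\aleph_1$ lions if $\aleph_1<\mathfrak c$? There is some reason to think that he can do the latter. However fewer than $\mathfrak c$ lions move, there is a ray along which he could have run at full speed without meeting any of them. His difficulty is that he does not know their paths in advance. As far as we know, these questions have not been considered before.

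In Section 2, we determine which packs the man can escape, except at one critical speed. The answer depends only on the *condensation points* of the pack, the points where every neighbourhood contains uncountably many lions at the start. The critical speed is the one needed to outrun a fire that spreads from these points with unit speed. The man has a winning strategy above this speed and none below it.

In Section 3, we turn to strategies for the lions. Bollobás, Leader, and Walters [5] showed that games in continuous time need not have exactly one winner, so this is a separate question. We consider their *locally finite* strategies, in which the whole pack is always committed to its next movements for some positive time. The fire criterion holds here too, but the fire now starts only where continuum many lions accumulate. In particular, fewer than $\mathfrak c$ lions never have a locally finite winning strategy.

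In Section 4, we show that continuous strategies behave differently. It is consistent that fewer than $\mathfrak c$ lions win with such a strategy, by exploiting that the man's path is differentiable almost everywhere.

In Section 5, we compute some critical speeds, and the convex hull reappears: the man wins at every speed $v>1$ if and only if he is not in the interior of the convex hull of the condensation points. The theorem on countably many lions is the case where there are no such points.

We use some older ideas. The spiral manoeuvre in Section 2.1 goes back to Chernous'ko [6], and the passage to countably many lions is the limit argument of [1, 2]. The base case of Lemma 5 is a classical counting argument for infinite games, as in Davis [7] and Galvin [9]. The binary tree of plays in Section 3 is in the spirit of the perfect set theorems of Davis [7] and Feng [8].

### 1.1 Definitions

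We work in ZFC and use the model of [1, 5]. The man starts at the origin $o$ and has maximum speed $v$, where $1<v<\infty$ throughout. A *pack* is a set of lions, each with a starting point $p_i\neq o$. Several lions may share a starting point.

A *man path* is a $v$-Lipschitz map $m\colon[0,\infty)\to\mathbb R^2$ with $m(0)=o$. A *pack path* is a family $l=(l_i)$ of $1$-Lipschitz paths with $l_i(0)=p_i$. Lion $i$ *catches* the man at time $t$ if $l_i(t)=m(t)$. Paths carry the topology of uniform convergence on bounded intervals. By the Arzelà–Ascoli theorem, the man paths form a compact metrizable space.

A *strategy* for the man is a map $M$ from pack paths to man paths such that, for every $t$, the restriction of $M(l)$ to $[0,t]$ depends only on that of $l$. It is *winning* if, for every $l$, no lion catches $M(l)$. A strategy $L$ for the lions is defined symmetrically, and it is winning if every man path $m$ is caught by some lion of $L(m)$.

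We call $L$ *locally finite* if for all $m$ and $t$ there is a $\delta>0$ such that $L(m')$ and $L(m)$ agree on $[0,t+\delta]$ whenever $m'$ and $m$ agree on $[0,t]$. The same $\delta$ serves all the lions. We call $L$ *continuous* if the path of each lion depends continuously on $m$.

For an infinite cardinal $\kappa$, let $K_\kappa$ be the set of points $x$ such that at least $\kappa$ lions start in each neighbourhood of $x$. This set is closed. A path $\gamma$ from $o$ *outruns* a closed set $K$ if $\operatorname{dist}(\gamma(t),K)\ge t$ for all $t\ge0$. The *critical speed* of $K$ is
$$V(K):=\inf\{u\ge1:\text{some $u$-Lipschitz path from $o$ outruns }K\}\in[1,\infty].$$
In particular, $V(\emptyset)=1$. If $v<V(K)$, then every man path satisfies $\operatorname{dist}(m(t),K)<t$ at some time $t$.

**Lemma 1.** *Let $\kappa$ be an infinite cardinal and $K=K_\kappa$.*

*(a) Given at most $\kappa$ pairs $(x,t)$ with $\operatorname{dist}(x,K)<t$, repetitions allowed, we can assign distinct lions to them so that the lion assigned to $(x,t)$ can reach $x$ by time $t$.*

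*(b) If $\kappa$ has uncountable cofinality, then fewer than $\kappa$ lions start outside $K$.*

*(c) If $v>V(K)$, there are $u\in(1,v)$, $\theta>0$, and a $u$-Lipschitz path $\gamma$ from $o$ such that no lion starting in $K$ can catch a man whose path satisfies*
$$\|m(t)-\gamma(t)\|\le\theta t\quad\text{for all }t\ge0.\tag{1}$$

*Proof.* (a) Each pair has at least $\kappa$ suitable lions. Well-order the pairs in order type at most $\kappa$, and choose an unused lion for each in turn.

(b) The complement of $K$ is covered by countably many discs, each containing fewer than $\kappa$ lions.

(c) Let $\gamma_0$ be a $u_0$-Lipschitz path that outruns $K$, where $1\le u_0<v$. Choose $\theta>0$ with $u:=(1+2\theta)u_0<v$, and put $\gamma(t):=\gamma_0((1+2\theta)t)$. Then (1) gives $\operatorname{dist}(m(t),K)\ge(1+\theta)t>t$ for all $t>0$. ∎

We say that a path satisfying (1) stays in the *corridor*. The man will stay there by repeatedly heading for the current position of a moving point. The triangle inequality gives the following estimate, which also applies backwards in time.

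**Observation 2.** *Let $g$ be $u$-Lipschitz, $\eta\ge0$, and $u'\ge u+\eta$. Write $g(t)=m(t)+\Delta e$ with $\Delta\ge0$ and $\|e\|=1$. If $d=|t'-t|$ and $\|m(t')-m(t)-u'de\|\le\eta d$, then*
$$\|m(t')-g(t')\|\le|\Delta-u'd|+(u+\eta)d\le\max\{\Delta-(u'-u-\eta)d,\ 2u'd\}.$$

## 2 The Fast Man Against an Arbitrary Pack

**Theorem 3.** *For any pack, the man has a winning strategy if $v>V(K_{\aleph_1})$, and he has none if $v<V(K_{\aleph_1})$.*

Above the critical speed, the man stays in the corridor and dodges the countably many lions that can still reach him. Below it, he must pass close to uncountably many lions. They split into smaller and smaller groups around him, and we show that he cannot always shake off all of them.

### 2.1 Following a route past countably many lions

**Lemma 4.** *Let $1\le u<u'\le v$, $\theta>0$, and $p\ne o$. There are a number $\sigma>0$ and a rule that assigns a $u'$-Lipschitz path $m$ to each $u$-Lipschitz path $g$ from $o$ and each lion path $l$ from $p$, so that*
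$$\|m(t)-g(t)\|\le\theta\min\{t,1\}\quad\text{and}\quad\|m(t)-l(t)\|\ge\sigma\qquad\text{for all }t.$$
*The restriction of $m$ to $[0,t]$ depends only on those of $g$ and $l$. Moreover, given $g$ and any strategy $L$ for the lion, there is a $u'$-Lipschitz path $m$ satisfying both bounds with $l=L(m)$.*

*Proof.* Put
$$t_0:=\min\Big\{1,\frac{\|p\|}{2u+2}\Big\},\qquad h:=\frac{\theta t_0}{4u'},\qquad\omega:=\sqrt{u'^2-1}.$$
Choose $\sigma\in(0,\|p\|/2]$ so small that $\tau:=\sigma(\exp(2\pi/\omega)-1)$ satisfies $2u'\tau\le(u'-u)h$. Until time $t_0$, the man follows $g$ exactly, and the lion remains at distance at least $\|p\|/2$. The remaining time is divided into slots of length $h$.

At the start $t$ of a slot, let $e$ be the unit vector from $m(t)$ towards $g(t)$, or a fixed unit vector if these points coincide. The man does the following until the slot ends.

1. He runs with velocity $u'e$ until the first time $s\ge t$ at which the lion is at distance $\sigma$.
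2. He follows a spiral around the fixed point $l(s)$. At time $s+d$, his distance from $l(s)$ is $\sigma+d$, and his polar angle has increased by $\omega\log(1+d/\sigma)$. His speed is thus $\sqrt{1+\omega^2}=u'$. He continues until the outward radial direction is $e$, which takes at most time $\tau$.
3. He runs with velocity $u'e$ for the rest of the slot.

At a time $s+d$ in the slot, the man is at least $\sigma+d$ from $l(s)$, and the lion is at most $d$ from $l(s)$. Hence they are always at least $\sigma$ apart.

The man's displacement during a slot differs from $u'he$ by at most $2u'\tau\le(u'-u)h$. By Observation 2 and induction, he is within $2u'h$ of $g$ at the end of each slot. He is therefore within $4u'h=\theta t_0$ of $g$ at all times after $t_0$.

For the last statement, build $m$ one slot at a time. Tentatively use step 1 for the whole slot, and read off $s$ from the response of $L$. If $s$ exists, replace the part after $s$ by steps 2 and 3. This does not change the lion's path up to time $s$, so the argument above applies. ∎

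*Proof of Theorem 3 when $v>V(K_{\aleph_1})$.* Take $u,\theta,\gamma$ from Lemma 1(c). By Lemma 1(b), we can list the lions starting outside $K_{\aleph_1}$ as $l_1,l_2,\ldots$, adding imaginary stationary lions if there are only finitely many.

Choose $u=u_0<u_1<\cdots<v$ and put $g_0:=\gamma$. Obtain $g_n$ and $\sigma_n$ by applying Lemma 4 to $g_{n-1}$ and $l_n$, with speeds $u_{n-1}<u_n$ and tolerance
$$\theta_n:=2^{-n}\min\{\theta,\sigma_1,\ldots,\sigma_{n-1}\}.$$
The paths $g_n$ converge uniformly to a man path $m$ in the corridor. Its restriction to $[0,t]$ depends only on the lions' paths on $[0,t]$, so we have defined a strategy. For $n\ge1$, the path $m$ is within $\sigma_n/2$ of $g_n$, and hence at least $\sigma_n/2$ from $l_n$. The other lions cannot catch him in the corridor. ∎

### 2.2 Cutting and choosing with lookahead

Let $X$ be a set of size $\aleph_1$, and let $Q$ and $A$ be finite nonempty sets. Fix a map $c_0\colon X\to Q$ that takes each value in $Q$ uncountably often. A *code* is a sequence $c=(c_1,c_2,\ldots)$ of maps $X\to A$.

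A *chooser with lookahead $D$* assigns to each code a sequence of answers $a_0\in Q$ and $a_1,a_2,\ldots\in A$, where $a_k$ depends only on $c_1,\ldots,c_{k+D}$. An element $x\in X$ *matches* if $c_k(x)=a_k$ for all $k\ge0$.

In the application, $c_k(x)$ is the $k$th move of lion $x$, and the answers describe where the man ends up. Lookahead is needed because a fast man can see several further moves before his position is settled to a given precision.

**Lemma 5.** *For every integer $D\ge0$ and every chooser with lookahead $D$, there is a code for which some element matches.*

*Proof.* We use induction on $D$.

Let $D=0$. Then $a_0$ is constant, and $X_0:=c_0^{-1}(a_0)$ is uncountable. Identify $X$ with a set of reals, and let $E$ be the countable family of $A$-valued step functions with finitely many steps, all at rational points. Any $|A|$ distinct points are mapped onto $A$ by some member of $E$.

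A *position* is a finite, possibly empty, sequence $(c_1,\ldots,c_n)$ from $E$. It determines $a_1,\ldots,a_n$. Call $x\in X_0$ *alive* at this position if $c_k(x)=a_k$ for $k\le n$.

Suppose that no code has a matching element. Then each $x\in X_0$ has a position at which it is alive but after which it is not alive at any one-step extension. Otherwise we could extend forever and obtain a match. There are countably many positions, so some $|A|$ distinct elements share such a position. Extend it by a member of $E$ that maps these elements onto $A$. One of them stays alive, whatever the answer is. This is a contradiction.

Now let $D\ge1$, and consider a chooser with lookahead $D$. We construct a new chooser with lookahead $D-1$. Given a code $c$, it builds an auxiliary code $c'$, starting with $c'_j:=c_j$ for $0\le j<D$.

At stage $k\ge0$, the maps $c'_0,\ldots,c'_{k+D-1}$ have been computed from $c_1,\ldots,c_{k+D-1}$. They include $c'_k$. For $f\colon X\to A$, let $\Phi(f)$ be the $k$th answer of the old chooser to codes that begin with $c'_1,\ldots,c'_{k+D-1},f$. Call a possible $k$th answer $a$ *available* if every $f\colon X\to A$ agrees on $\{x:c'_k(x)=a\}$ with some $f'$ satisfying $\Phi(f')=a$.

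Some answer is available. If not, choose a counterexample $f_a$ for each $a$, and define
$$f'(x):=f_{c'_k(x)}(x).$$
For $a:=\Phi(f')$, the map $f'$ agrees with $f_a$ on $\{x:c'_k(x)=a\}$, contradicting the choice of $f_a$.

The new chooser gives an available answer $a_k$, which it can do without seeing $c_{k+D}$. It then takes $c'_{k+D}$ to be a map that agrees with $c_{k+D}$ on $\{x:c'_k(x)=a_k\}$ and has $\Phi(c'_{k+D})=a_k$. All choices are made using fixed well-orderings. The answers of the new chooser to $c$ are thus the answers of the old chooser to $c'$.

By induction, there are $c$ and $x$ with $c_k(x)=a_k$ for all $k$. We have $c'_k(x)=a_k$ for $k<D$. Furthermore, $c'_k(x)=a_k$ implies $c'_{k+D}(x)=c_{k+D}(x)=a_{k+D}$. Hence $x$ matches for the old chooser and the code $c'$. ∎

### 2.3 Defeating a strategy with $\aleph_1$ lions

*Proof of Theorem 3 when $v<V(K_{\aleph_1})$.* Put $K:=K_{\aleph_1}$, and suppose that $M$ is a winning strategy.

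We first find finitely many places and times at which to wait for the man. The sets
$$\{m:\operatorname{dist}(m(t),K)<t-1/n\text{ for some }t\le n\},\qquad n=1,2,\ldots,$$
form an increasing open cover of the space of man paths. By compactness, one of them is the whole space. Fix that $n$, put $h:=1/(n(v+2))$ and $N:=\lceil n/h\rceil$, and define the compact sets
$$C_j:=\{x:\|x\|\le vjh,\ \operatorname{dist}(x,K)\le(j-2)h\},\qquad j=1,\ldots,N.$$
Given a man path $m$, take $t$ as above and $j:=\lceil t/h\rceil$. Then $\operatorname{dist}(m(jh),K)<t-1/n+vh\le(j-2)h$. Thus every man path satisfies
$$m(jh)\in C_j\quad\text{for some }j\le N.\tag{2}$$

Choose a finite set $Q_j\subseteq C_j$ such that every point of $C_j$ is within $h/4$ of $Q_j$. By Lemma 1(a), we can assign to each $j$ and $q\in Q_j$ its own group of $\aleph_1$ lions, which run to $q$ and wait there until time $(j-1)h$. Let $X_j$ be the union of the groups with index $j$. These lions make an attack during $[(j-1)h,jh]$ and then stop. Lions in no group stand still.

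The attacks take place one after another, so $M(l)(jh)$ is determined by the first $j$ of them. We choose them in order so that $M(l)(jh)\notin C_j$ for every $j$. This will contradict (2).

Fix $j$ and the earlier attacks. We may assume that $C_j\neq\emptyset$. Put $T:=jh$, $X:=X_j$, and $Q:=Q_j$, and let $c_0(x)$ be the waiting place of lion $x$. Let $A$ be a finite subset of the closed unit disc such that every point of the disc is within $1/4$ of $A$.

A code defines an attack as follows. For $k\ge1$, lion $x$ runs with velocity $c_k(x)$ during $[T-2^{1-k}h,\ T-2^{-k}h]$. At time $T$, it is at
$$c_0(x)+h\sum_{k\ge1}2^{-k}c_k(x).\tag{3}$$

Let $m$ be the response of $M$. Choose an integer $D$ with $2^{-D}v\le1/8$, and put $y_k:=m(T-2^{-k-D}h)$ for $k\ge0$. The point $y_k$ depends only on $c_1,\ldots,c_{k+D}$, and
$$\|y_k-m(T)\|\le2^{-k}h/8.$$
Choose $a_0\in Q$ and $a_1,a_2,\ldots\in A$ successively so that
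$$z_k:=a_0+h\sum_{i=1}^k2^{-i}a_i$$
is as close as possible to $y_k$, breaking ties by a fixed order. This defines a chooser with lookahead $D$. For the attack we use a code with a matching lion $x$, which exists by Lemma 5. By (3), this lion is at $\lim z_k$ at time $T$.

Suppose that $m(T)\in C_j$. We show by induction that $\|z_k-m(T)\|\le2^{-k}h/2$. Some candidate for $z_k$ is within $2^{-k}h/4$ of $m(T)$. For $k=0$, this holds by the choice of $Q$. For $k\ge1$, it holds by the choice of $A$, since $\|z_{k-1}-m(T)\|\le2^{-k}h$. The point $z_k$ is at least as close to $y_k$ as that candidate, so
$$\|z_k-m(T)\|\le2^{-k}h/4+2\|y_k-m(T)\|\le2^{-k}h/2.$$
It follows that $\lim z_k=m(T)$, and lion $x$ catches the man. Since $M$ is winning, we conclude that $m(T)\notin C_j$, as required. ∎

## 3 Necessity of Continuum Many Lions for a Locally Finite Strategy

**Theorem 6.** *For any pack, the lions have a locally finite winning strategy if $v<V(K_{\mathfrak c})$, and they have none if $v>V(K_{\mathfrak c})$.*

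In the first case, the lions need not even look at the man. There are at most $\mathfrak c$ pairs $(x,t)$ with $\operatorname{dist}(x,K_{\mathfrak c})<t$. By Lemma 1(a), one pack path puts a lion at $x$ at time $t$ for every such pair. This pack path meets every man path, so it is a constant winning strategy.

For the rest of the section, let $v>V(K_{\mathfrak c})$ and fix a locally finite strategy $L$. Let $J$ be the set of lions starting outside $K_{\mathfrak c}$. By König's theorem, $\mathfrak c$ has uncountable cofinality, so $|J|<\mathfrak c$. It suffices to find a path in the corridor that no lion of $J$ catches.

The man can easily survive one period of commitment. The danger is that infinitely many periods can end in finite time, and this can happen transfinitely often. We show that if he is obstructed anywhere, then he is obstructed in two places so far apart that no lion can attend to both. Repeating this will require continuum many lions.

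**Observation 7.** *Consider fewer than $\mathfrak c$ lion paths on an interval containing $t$, none of which is at $x$ at time $t$. For a dense set of unit vectors $e$, there is no time $t'$ at which one of them is at $x+v|t'-t|e$.*

Indeed, $\|l_i(t')-x\|-v|t'-t|$ is positive at $t'=t$ and strictly monotone on each side of $t$. Each lion therefore excludes at most two directions.

A *run* $s$ is the restriction of a man path to an interval $[0,t(s)]$, and $x(s)$ denotes its last point. Fix $\delta(s)>0$ such that $s$ determines the response of $L$ up to time $t(s)+\delta(s)$. A run is *safe* if no lion of $J$ catches the man during it.

Let $s$ be safe, $e$ a unit vector, and $\eta>0$. An *$(e,\eta)$-dash from $s$* is a safe extension $s'$ of $s$ such that
$$\|x(s')-x(s)-vde\|\le\eta d,$$
where $d:=t(s')-t(s)$ is the *duration* of the dash. Two consecutive $(e,\eta)$-dashes form an $(e,\eta)$-dash. Observation 7 shows that
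$$\text{$(e,\eta)$-dashes from $s$ exist with every duration }d\le\delta(s).\tag{4}$$

Put $\mu:=(v-1)/3$. A *barrier* of *size* $r>0$ is a tuple $B=(s,e,\eta,r)$, with $s$ safe and $0<\eta\le\mu$, such that no $(e,\eta)$-dash from $s$ has duration in $[r,2r]$. Its *zone* $Z(B)$ consists of all runs, safe or not, that extend $s$ by at most time $2r$.

**Claim 8.** *For each barrier $(s,e,\eta,r)$, there is a $d_0>0$ with the following property. For every $\rho\in(0,r]$, there is an $(e,\eta)$-dash $s'$ from $s$ with duration in $[d_0,r)$ such that no $(e,\eta)$-dash from $s'$ has duration in $[\rho,r]$.*

*Proof.* Let $d^*$ be the supremum of the durations less than $r$ of $(e,\eta)$-dashes from $s$. By (4), $d^*>0$. Put $d_0:=d^*/2$, and choose $s'$ with duration less than $r$ and greater than $\max\{d_0,d^*-\rho\}$. A further dash with duration in $[\rho,r]$ would give a total duration in $(d^*,2r)$. This contradicts either the definition of $d^*$ or that of a barrier. ∎

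**Claim 9.** *For each barrier $B$ of size $r$, there are barriers $B'$ and $B''$ of size at most $r/2$ such that:*

1. *$Z(B')\cup Z(B'')\subseteq Z(B)$.*
2. *Every safe run $z\in Z(B')\cup Z(B'')$ has $\delta(z)<r$.*
3. *No lion catches the man both at the end of a run in $Z(B')$ and at the end of a run in $Z(B'')$.*

*Proof.* Write $B=(s,e,\eta,r)$. Informally, the man first goes almost as far as he can in direction $e$. If he continues, he meets $B'$. If he instead turns back and follows a widening spiral until he faces $e$ again, he must meet another barrier $B''$ on the way.

Since $v=1+3\mu$, there are unit vectors $f_0=-e,f_1,\ldots,f_N=e$ with $v\langle f_{j-1},f_j\rangle\ge1+2\mu$ for all $j\ge1$. Put
$$G:=16v/\eta,\qquad\rho:=r/G^{N+2},\qquad r_j:=G^{j+1}\rho\quad(0\le j\le N).$$
Then $G\ge16$, $r_N=r/G$, and
$$\rho+2(r_0+\cdots+r_{j-1})\le4r_j/G\qquad(0\le j\le N).\tag{5}$$

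Apply Claim 8 to $B$ and $\rho$, and call the resulting run $s_0$. Let $z$ be any safe run that extends $s_0$ by time $\tau$. Then
$$\text{no $(e,\eta/2)$-dash from $z$ has a duration $d$ with }\max\{\rho,G\tau/4\}\le d\le r/2.\tag{6}$$
Indeed, measured from $s_0$, such a run would have error at most $2v\tau+\eta d/2\le\eta d$. It would be an $(e,\eta)$-dash from $s_0$ with duration $\tau+d\in[\rho,r]$, which is impossible.

For $j=0,1,\ldots$, let $s_{j+1}$ be an $(f_j,\eta/2)$-dash from $s_j$ with duration in $[r_j,2r_j]$, as long as one exists. By (5), $s_j$ extends $s_0$ by at most $4r_j/G$. By (6), the step with $j=N$ is therefore impossible. So the process stops at some $j\le N$, and $(s_j,f_j,\eta/2,r_j)$ is a barrier.

The tuple $(s_0,e,\eta,\rho)$ is also a barrier. Let $d_0$ be its constant from Claim 8, and choose $\rho'\in(0,\rho/2]$ with
$$4(v+1)\rho'<\mu d_0.$$
Apply Claim 8 with $\rho'$ to both barriers. We obtain a dash $a$ from $s_0$ and a dash $b$ from $s_j$ such that
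$$B':=(a,e,\eta,\rho')\quad\text{and}\quad B'':=(b,f_j,\eta/2,\rho')$$
are barriers. Put $d_a:=t(a)-t(s_0)\in[d_0,\rho)$ and $d_b:=t(b)-t(s_0)$.

Every run in the two new zones extends $s_0$ by at most $4r_N/G+r_N+\rho\le2r/G$. Since $s_0$ extends $s$ by less than $r$, property 1 follows. For a safe run $z$ in these zones, (6) applies with $d=r/2$. Then (4) gives $\delta(z)<r/2$, which proves property 2.

For property 3, we first show that
$$\|x(a)-x(b)\|\ge d_a+d_b+\mu d_0.\tag{7}$$
If $j=0$, the two dashes have opposite directions, and $\langle x(a)-x(b),e\rangle\ge(v-\eta)(d_a+d_b)$, which gives (7).

If $j\ge1$, let $W\ge r_{j-1}$ be the total duration of the two dashes from $s_{j-1}$ to $s_j$ and from $s_j$ to $b$. They advance at least $(1+\mu)W$ in direction $f_{j-1}$. By (5), the remaining time $P:=d_a+d_b-W$ is at most $4r_{j-1}/G$, so $(v+1)P\le\mu r_{j-1}/2$. Hence
$$\langle x(b)-x(a),f_{j-1}\rangle\ge(1+\mu)W-vP=d_a+d_b+\mu W-(v+1)P\ge d_a+d_b+\mu r_{j-1}/2.$$
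As $r_{j-1}/2\ge\rho>d_0$, this proves (7).

Now let $z'\in Z(B')$ and $z''\in Z(B'')$. By (7),
$$\|x(z')-x(z'')\|\ge d_a+d_b+\mu d_0-4v\rho'>d_a+d_b+4\rho'.$$
Both runs extend $s_0$, so a given lion has the same position at time $t(s_0)$ in both plays. Its positions at the ends of the two runs are therefore at most $d_a+d_b+4\rho'$ apart. This proves property 3. ∎

**Claim 10.** *There are no barriers.*

*Proof.* Starting from a barrier, repeated use of Claim 9 gives an infinite binary tree of barriers. Along each branch, the zones are nested, the runs extend one another, and the sizes tend to $0$. The union of these runs, completed at its final time by continuity, is a run $z$ lying in every zone of the branch.

Since $\delta(z)>0$, property 2 shows that $z$ is not safe. Every time before $t(z)$ belongs to a safe initial part of $z$, so some lion of $J$ catches the man exactly at the end of $z$. By property 3, different branches give different lions. This contradicts $|J|<\mathfrak c$. ∎

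*Proof of Theorem 6 when $v>V(K_{\mathfrak c})$.* Take $u,\theta,\gamma$ from Lemma 1(c), and put $\eta:=\min\{\mu,(v-u)/2,\theta/2\}$.

The corridor has width zero at the start, so we construct the first part of the path backwards. By local finiteness, there is a $t_0>0$ such that the lions' paths on $[0,t_0]$ do not depend on the man. Choose $m(t_0)$ within $\eta t_0$ of $\gamma(t_0)$ and different from the positions of the lions of $J$ at that time. Define $\beta\in(0,1)$ by $2v\beta=\eta(1-\beta)$, and put $t_k:=(1-\beta)^kt_0$.

Given $m(t_k)$, let $e$ point from $m(t_k)$ towards $\gamma(t_k)$. Use Observation 7 to choose a unit vector $e'$ with $v\|e'-e\|\le\eta$ such that
$$m(t):=m(t_k)+v(t_k-t)e',\qquad t\in[t_{k+1},t_k],$$
meets no lion of $J$. If $\|m(t_k)-\gamma(t_k)\|\le\eta t_k$, then Observation 2 gives
$$\|m(t_{k+1})-\gamma(t_{k+1})\|\le\max\{\eta t_k-\eta\beta t_k,\ 2v\beta t_k\}=\eta t_{k+1}.$$
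At intermediate times $t$, the distance is at most $\eta t_{k+1}+2v\beta t_k=2\eta t_{k+1}\le\theta t$. Setting $m(0):=o$ gives a safe run on $[0,t_0]$ that stays in the corridor.

Now put $r:=\eta t_0/(4v)$. By Claim 10, we can repeatedly extend the run by an $(e,\eta)$-dash with duration in $[r,2r]$, where $e$ points towards the current position of $\gamma$. By Observation 2, the distance to $\gamma$ is at most $\eta t_0$ at the end of each dash. It is therefore at most $\eta t_0+4vr\le\theta t_0$ throughout. The union of these runs is a man path in the corridor that no lion of $J$ catches. Hence $L$ is not winning. ∎

## 4 Lions with Continuous Strategies

Let $\mathrm{cov}(\mathcal M)$ be the least number of nowhere dense sets that cover $\mathbb R$. Let $\mathrm{non}(\mathcal N)$ be the least size of a set of reals that is not Lebesgue null. We use the following standard facts; see [4].

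- We have $\aleph_1\le\mathrm{cov}(\mathcal M)\le\mathrm{non}(\mathcal N)\le\mathfrak c$.
- No nonempty compact metrizable space is a union of fewer than $\mathrm{cov}(\mathcal M)$ nowhere dense sets.
- The cardinal $\mathrm{cov}(\mathcal M)$ has uncountable cofinality (Miller [13]).
- If ZFC is consistent, then it is consistent with $\mathrm{non}(\mathcal N)=\aleph_1<\mathfrak c$, and also with $\aleph_1<\mathrm{cov}(\mathcal M)$.

**Theorem 11.** *For any pack, the lions have a continuous winning strategy if $v<V(K_{\mathrm{non}(\mathcal N)})$, and they have none if $v>V(K_{\mathrm{cov}(\mathcal M)})$.*

*Proof.* Suppose first that $v<V(K)$, where $K:=K_{\mathrm{non}(\mathcal N)}$. Each lion will bet that the man's path is differentiable at one particular time.

Let $Y$ be the union of the rational translates of a non-null set of size $\mathrm{non}(\mathcal N)$. It meets every nonempty open interval in a non-null set. Consider all tuples $(T,k,q,w)$ with $T\in Y$, $k\in\mathbb N$, $q,w\in\mathbb Q^2$, and $\operatorname{dist}(q,K)<T-2^{-k}$. By Lemma 1(a), we can give each tuple its own lion, which runs to $q$ and waits until time $T-2^{-k}$.

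For each $j\ge k$, during $[T-2^{-j},T-2^{-j-1}]$, this lion runs with unit speed towards
$$z_j:=m(T-2^{-j})+2^{-j}w,$$
stopping if it arrives. It stands still after time $T$, and unassigned lions never move. Its path up to time $T-2^{-j}$ depends continuously on $m$, and it moves at most $2^{-j}$ afterwards. Hence the strategy is continuous.

For any man path $m$, the times $t$ with $\operatorname{dist}(m(t),K)<t$ form a nonempty open set. Since Lipschitz paths are differentiable almost everywhere, this set contains a time $T\in Y$ at which $m'(T)$ exists. Choose a rational $w$ within $1/12$ of $m'(T)$. Then choose $k$ so large that
$$\operatorname{dist}(m(T),K)<T-2^{1-k}\quad\text{and}\quad\|z_j-m(T)\|\le2^{-j}/6\ \text{ for all }j\ge k.$$
Finally, choose a rational $q$ within $2^{-k}/3$ of $m(T)$. The tuple $(T,k,q,w)$ has a lion. We have $\|q-z_k\|\le2^{-k-1}$ and $\|z_{j-1}-z_j\|\le2^{-j-1}$ for $j>k$. So this lion reaches every $z_j$ in time and catches the man at time $T$.

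Now suppose that $v>V(K)$, where $K:=K_{\mathrm{cov}(\mathcal M)}$, and let $L$ be continuous. Take $u,\theta,\gamma$ from Lemma 1(c), and let $\mathcal P$ be the compact space of man paths in the corridor. The set $F_{i,n}$ of paths in $\mathcal P$ that lion $i$ catches by time $n$ is closed.

It is also nowhere dense. Given $m\in\mathcal P$ and $\beta\in(0,1)$, the path $g:=(1-\beta)m+\beta\gamma$ has Lipschitz constant less than $v$ and is within $(1-\beta)\theta t$ of $\gamma$. Apply the last statement of Lemma 4 to $g$ and lion $i$, with $u'=v$ and tolerance $\beta\theta$. We get a path in $\mathcal P$ that is within $2\beta\theta t$ of $m$ and is never caught by lion $i$. These paths tend to $m$ as $\beta\to0$.

By Lemma 1(b), fewer than $\mathrm{cov}(\mathcal M)$ lions start outside $K$, so their sets $F_{i,n}$ do not cover $\mathcal P$. A path in $\mathcal P$ outside all these sets is never caught. ∎

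## 5 The Critical Speed

**Lemma 12.** *Let $K\subseteq\mathbb R^2$ be closed.*

*(a) $V(K)=1$ if and only if $o$ is not in the interior of the convex hull of $K$.*

*(b) If $K$ is bounded and $o\notin K$, then $V(K)<\infty$ if and only if $o$ is in the unbounded component of $\mathbb R^2\setminus K$.*

*(c) If $K$ lies on the unit circle and its largest complementary arc has angle $2\alpha\in(0,\pi)$, then $V(K)=1/\sin\alpha$.*

*Proof.* We may assume that $K\ne\emptyset$. Every path that outruns $K$ is then unbounded.

(a) If $o$ is not in the interior of the hull, then $K$ lies in a closed half-plane with $o$ on its boundary. Running perpendicularly away from it with unit speed outruns $K$.

Conversely, if $V(K)=1$, compactness gives a $1$-Lipschitz path $\gamma$ that outruns $K$. For $p\in K$, we have $\|\gamma(t)-p\|\ge t\ge\|\gamma(t)\|$, so $2\langle\gamma(t),p\rangle\le\|p\|^2$. If $o$ were in the interior of the hull, finitely many of these inequalities would confine $\gamma$ to a bounded polygon.

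(b) A path that outruns $K$ is unbounded and avoids $K$. Conversely, take a path from $o$ that avoids $K$ and consists of finitely many segments and a ray. There is an $\varepsilon>0$ such that its distance from $K$ after length $s$ is at least $\varepsilon s$. Traversing it with speed $\max\{1,1/\varepsilon\}$ outruns $K$.

(c) The point at distance $R$ along the ray bisecting a largest gap is at least $R\sin\alpha$ from $K$. So speed $1/\sin\alpha$ suffices. On the other hand, every point at distance $1/\cos\alpha$ from $o$ is within $\tan\alpha$ of $K$. A path that outruns $K$ must reach such a point by time $\tan\alpha$, which requires speed $1/\sin\alpha$. ∎

For example, wrap the middle-thirds Cantor set once around the unit circle and put a lion at each of its points. The man has a winning strategy if $v>2/\sqrt3$ and none if $v<2/\sqrt3$.

**Corollary 13.** *The man has a winning strategy for every speed $v>1$ if and only if he does not start in the interior of the convex hull of $K_{\aleph_1}$.*

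*Proof.* Combine Theorem 3 and Lemma 12(a). ∎

**Corollary 14.** *Place $\aleph_1$ lions on the unit circle, uncountably many in every arc, and let $v>1$.*

1. *The man has no winning strategy.*
2. *The lions have a locally finite winning strategy if and only if the continuum hypothesis holds.*
3. *If ZFC is consistent, then ZFC together with the negation of the continuum hypothesis does not decide whether the lions have a continuous winning strategy.*

*Proof.* The set $K_{\aleph_1}$ is the circle, whose critical speed is $\infty$. For $\kappa>\aleph_1$, the set $K_\kappa$ is empty and has critical speed $1$. Apply Theorems 3, 6, and 11, and the consistency results quoted in Section 4. ∎

Under the continuum hypothesis, the critical speeds in Theorems 3 and 6 coincide. Together with Corollary 14, this shows that the continuum hypothesis is equivalent to the following statement: *for every pack and all but at most one speed $v>1$, either the man has a winning strategy or the lions have a locally finite winning strategy.*

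At the critical speed itself, the sets $K_\kappa$ do not determine the outcome. Remove an arc of angle $2\alpha\in(0,\pi)$ from the unit circle, put a lion at every remaining point, and let $v=1/\sin\alpha$. The sets $K_\kappa$ are the same whether the removed arc is closed or open.

If it is closed, the man wins by running along its bisector, since at time $t$ he is more than $t$ from every starting point. If it is open, the proof of Lemma 12(c) shows that a man path outrunning $K_{\mathfrak c}$ must be on the bisector at distance $1/\cos\alpha$ at time $\tan\alpha$. A lion from an end of the arc can meet him there, while the other lions catch all other paths with the constant strategy of Section 3.

## 6 Concluding Remarks

Our theorems leave out the critical speed, and the last example shows that a criterion for that case must take individual lions into account. We have also not classified lion strategies that are neither locally finite nor continuous.

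For each $v>1$, Theorem 11 places the least size of a pack with a continuous winning strategy between $\mathrm{cov}(\mathcal M)$ and $\mathrm{non}(\mathcal N)$. For the upper bound, put $\mathrm{non}(\mathcal N)$ lions on the unit circle, that many in every arc. Is this least size one of the familiar cardinal characteristics of the continuum? Does it depend on $v$?

Finally, suppose that the man has no speed limit and need only move continuously. A full circle of lions still keeps him inside it. Our proof of Theorem 3, however, uses his speed to bound the lookahead. We do not know whether ZFC proves that such a man has no strategy for getting past the $\aleph_1$ lions of Corollary 14.
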